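# Unmixing Bayesian Fusion: What a mean and a variance reveal about distributed analyses

Claude

*Autonomous unpublished manuscript*

**Summary.** Bayesian Fusion combines $C$ distributed analyses into one posterior, and an intended use is among parties who wish to keep their own analyses confidential. The parties interact only through sums, which can be computed securely. We ask what those sums reveal. Each particle starts from one draw per party, and only the mean and variance of the $C$ draws need be shared. We prove that, for a scalar parameter, the joint law of these two numbers determines all $C$ sub-posteriors up to order. This holds for every $C$ and for sub-posteriors of any shape, provided they have bounded support or share a tail $\exp\{-(\gamma+o(1))|x|^p\}$ with $p>2$. It fails for $p=2$, and for the mean alone. For logistic regression with generic covariates, the same quantities determine how the records are divided among the parties. We also find how many particles disclosure requires. For $m$ observations from a skewed one-parameter exponential family, two allocations whose standardised sufficient statistics first differ in their $k$th power sum can be distinguished with order $(m/C)^{k-2}$ particles, and no fewer. If the variance is withheld and the whole averaged trajectory is seen instead, the order is $(m/C)^{k-1}$.

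*Keywords: Bayesian inference; Characterisation of distributions; Confidentiality; Distributed data; Heat equation; Secure aggregation*

## 1. Introduction

Suppose that each of $C$ parties, or *cores*, holds a *sub-posterior* density $f_c$ on $\mathbb R^d$, and that together they wish to sample from the *fusion density*
$$f(x)\propto f_1(x)\cdots f_C(x).\tag{1}$$
Monte Carlo Fusion (Dai et al., 2019) does this exactly by rejection sampling. Bayesian Fusion (Dai et al., 2021) replaces rejection by sequential Monte Carlo on a system of coalescing diffusions, and has been developed further by Chan et al. (2023) and Pagani et al. (2026).

One reason for keeping data distributed is confidentiality. Dai et al. (2021) suggest that Fusion could serve parties who do not want to disclose their own distributions, because the cores contribute linearly to its computations. The simplest way to act on this is *secure summation* (Bonawitz et al., 2017), which reveals a total and none of its terms. To initialise a particle, core $c$ draws $x_0^{(c)}\sim f_c$, and the algorithm needs only
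$$\bar x_0=\frac1C\sum_{c=1}^C x_0^{(c)},\qquad \rho_0=\exp\Big\{-\sum_{c=1}^C\frac{\|x_0^{(c)}-\bar x_0\|^2}{2T}\Big\},\tag{2}$$
where $T$ is a time horizon. The question of this paper is whether an observer who sees (2) for many particles can recover the individual sub-posteriors.

There are reasons to expect not. The mean alone does not identify its terms: dice with faces $(1,2,2,3,3,4)$ and $(1,3,4,5,6,8)$ give the same law for their total as two ordinary dice (Gallian and Rusin, 1979). The weight $\rho_0$ adds just one number, however large $C$ is. For Gaussian sub-posteriors $\mathcal N(a_c,1)$, the law of (2) depends only on $\sum a_c$ and $\sum a_c^2$.

The closest earlier work lies in the characterisation of distributions. Factorisations of a convolution are studied by Linnik and Ostrovskii (1977). Kagan et al. (1973) characterise the Gaussian through the sample mean and variance, and identify independent variables from sufficiently many linear forms. Székely and Rao (2000) show that two linear forms can identify any number of variables, if the forms weight them differently and finitely many moments of each are known. The statistics in (2) treat all cores alike, and we assume that no moments are known. In federated learning, Elkordy et al. (2023) bound the information that a securely computed sum carries about one of its terms. We know of no earlier identification theorem for (2), nor any analysis of what Fusion discloses.

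Our contributions are as follows.

- For $d=1$ and light tails, we show that the law of (2) determines all the sub-posteriors, with no smoothness or parametric assumptions.
- For logistic regression with $d\ge2$ and a Gaussian prior, we show that it determines the sub-posteriors and the division of the records.
- In the large data regime, we find the exact order of the number of particles needed to distinguish two allocations of the data, both with and without $\rho_0$.

Section 2 presents the identification results. Section 3 treats the number of particles and the resulting guidance, and Section 4 concludes. All proofs are in the appendices.

## 2. What the initial step reveals

We first recall the construction of Dai et al. (2021). Under the *proposal measure* $\mathbb P$, the $C$ processes start at independent draws $x_0^{(c)}\sim f_c$ and solve
$$\mathrm dX_t^{(c)}=\frac{\bar X_t-X_t^{(c)}}{T-t}\,\mathrm dt+\mathrm dW_t^{(c)},\qquad \bar X_t=\frac1C\sum_{c}X_t^{(c)},\tag{3}$$
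with independent Brownian motions $W^{(c)}$. They meet at a point $y$ at time $T$. The *fusion measure* $\mathbb F$ is defined by
$$\frac{\mathrm d\mathbb F}{\mathrm d\mathbb P}\propto\rho_0\prod_{c}\exp\Big\{-\int_0^T\phi_c(X_t^{(c)})\,\mathrm dt\Big\},\qquad\phi_c=\frac{\Delta f_c}{2f_c}.\tag{4}$$
If each $\log f_c$ is twice continuously differentiable and each $\phi_c$ is bounded below, then $y$ has density $f$ under $\mathbb F$.

The observer knows $C$ and $T$. Writing $X_c=x_0^{(c)}$, the pair (2) is in one-to-one correspondence with
$$S=(S_1,S_2)=\Big(\sum_cX_c,\ \sum_c\|X_c\|^2\Big).$$
A run with $N$ particles discloses $N$ independent copies of $S$, whatever the horizon and temporal partition. We call two families of $C$ laws *equivalent* if they give $S$ the same law. Let $\mathcal N_t$ be the centred Gaussian density with covariance $tI$.

**Proposition 1.** *Two families of densities are equivalent if and only if the functions $\prod_c(f_c*\mathcal N_t)(y)$ agree for all $t>0$ and $y\in\mathbb R^d$. Equivalent families of positive, twice continuously differentiable densities have the same functions $\prod_cf_c$ and $\sum_c\|\nabla\log f_c\|^2$.*

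*Proof.* See Appendix A. ∎

The product in Proposition 1 is the likelihood of a Gaussian random-effects meta-analysis with overall mean $y$ and between-study variance $t$. Our question is therefore also whether that likelihood determines the individual studies.

### 2.1. Sub-posteriors of arbitrary shape

Write $\mu_c$ for the law of $X_c$. We consider two conditions.

**Condition 1 (Bounded support).** *Each $\mu_c$ has bounded support and is not a point mass.*

**Condition 2 (Common light tail).** *For some $\gamma>0$ and $p>2$, each $\mu_c$ has a density with $\log f_c(x)=-(\gamma+o(1))\|x\|^p$ as $\|x\|\to\infty$.*

Condition 2 holds when the cores share a prior with this tail and their log-likelihoods are $O(\|x\|^2)$. It places no restriction on any bounded region. It includes the first example of Dai et al. (2019), where $f_c(x)\propto\exp\{-x^4/(2C)\}$.

**Theorem 1.** *Let $d=1$, and let $\mu_1,\dots,\mu_C$ satisfy Condition 1 or Condition 2. Then every equivalent family $\tilde\mu_1,\dots,\tilde\mu_C$ of probability laws is a permutation of $\mu_1,\dots,\mu_C$.*

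*Proof.* See Appendix B. ∎

Nothing is assumed about the second family. For $C\ge3$, the Gaussian example of Section 1 shows that $p=2$ cannot be allowed.

The proof uses the transforms
$$u_c(\theta,\lambda)=\int e^{\theta\cdot x+\lambda\|x\|^2}\mu_c(\mathrm dx),\tag{5}$$
whose product is the moment generating function of $S$. Each solves the heat equation $\partial_\lambda u=\Delta_\theta u$.

For large $\lambda$, tilting splits $\mu_c$ into two narrow bumps. So $u_c$ resembles a hyperbolic cosine in $\theta$, and has a pair of conjugate zeros. A zero of a product is a zero of a factor, so some member of any equivalent family shares this pair. On the segment between the two zeros, both transforms solve a heat equation with Dirichlet boundary conditions. The second Dirichlet eigenvalue of a segment is four times the first. If the two laws differed, the second transform would therefore grow faster than its tails permit.

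For $d\ge2$ the theorem needs qualification. If $f_c(x)=g_c(x_1)h_c(x_2)$, permuting the $h_c$ alone gives an equivalent family. This ambiguity disappears if the cores pool their scatter matrix in place of its trace.

**Corollary 1.** *In any dimension, under Condition 1 or Condition 2, the law of $(\sum_cX_c,\sum_cX_cX_c^{\top})$ determines $\mu_1,\dots,\mu_C$ up to order, among all families of $C$ laws.*

*Proof.* See Appendix B. ∎

### 2.2. Logistic regression

For the model used in the examples of Dai et al. (2021), the trace is enough. Suppose core $c$ holds records $(z_j,y_j)$ for $j\in I_c$, with covariates $z_j\in\mathbb R^d\setminus\{0\}$ and responses $y_j\in\{0,1\}$. With a common Gaussian prior factor $\pi_0$,
$$f_c(x)\propto\pi_0(x)\prod_{j\in I_c}\frac{\exp\{y_j\,z_j\cdot x\}}{1+\exp\{z_j\cdot x\}}.\tag{6}$$

**Condition 3 (Generic covariates).** *We have $d\ge2$, no two covariate vectors are parallel or orthogonal, and none is a rational linear combination of two others.*

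This holds almost surely for an intercept together with covariates drawn independently from a density, as in Dai et al. (2021, Section 4.2).

**Theorem 2.** *Let the family (6) satisfy Condition 3. Any equivalent family of the form (6), with the same $\pi_0$, has the same sub-posteriors up to order. Corresponding cores hold the same covariate vectors up to sign.*

*Proof.* See Appendix C. ∎

With an intercept the signs are fixed. For covariates drawn from a density, $\sum_{j\in I_c}y_jz_j$ almost surely determines the responses, so each core's whole data set is identified. The fusion density, by contrast, does not depend on how the records are divided.

## 3. Number of particles and implementational guidance

The results above concern the exact law of $S$. We now ask how many particles an observer needs. We use the scaling for which Dai et al. (2021, Section 3) give their main guidance: the data size $m$ is large, the sub-posterior means differ by order $m^{-1/2}$, and $T$ is of order $m^{-1}$. Put $\varepsilon=(C/m)^{1/2}$.

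**Condition 4 (Exponential family).** *We have $d=1$, $T=\tau\varepsilon^2$ for a fixed $\tau>0$, and*
$$f_c(x)\propto\exp\{\varepsilon^{-2}(\varepsilon a_cx-B(x))\}.\tag{7}$$
*Here $B$ is smooth and convex, and each derivative of order at least two is bounded. Moreover $B(0)=B'(0)=0$, $B''(0)=1$ and $\kappa:=B'''(0)\ne0$.*

This is the sub-posterior of a centred and scaled natural parameter under a flat prior. The number $a_c$, which we treat as real, is the standardised sufficient statistic of core $c$. The Bernoulli family qualifies when centred at a success probability other than $1/2$.

Fix two allocations $a,\tilde a\in\mathbb R^C$ with the same sum, so that they have the same fusion density. Suppose that neither is a permutation of the other. Let $k$ be the least positive integer for which
$$\delta_k:=\sum_ca_c^k-\sum_c\tilde a_c^k\ne0.$$
Newton's identities give $2\le k\le C$.

We use the Hellinger distance $\mathsf H$, with $\mathsf H^2=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. Order $\mathsf H^{-2}$ independent observations are necessary and sufficient to test $P$ against $Q$ with a fixed small error probability.

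**Theorem 3.** *Under Condition 4, with $C,a,\tilde a$ fixed and $\varepsilon\to0$:*

*(a) The two laws of $S$ are at Hellinger distance of exact order $\varepsilon^{k-2}$.*

*(b) The two laws of the mean path $(\bar X_t)_{0\le t\le T}$ are at distance $O(\varepsilon^{k-1})$ under $\mathbb P$, and of exact order $\varepsilon^{k-1}$ under $\mathbb F$.*

*Proof.* See Appendix D. ∎

Matched moments govern distances in a similar way for mixtures (Wu and Yang, 2020) and multi-reference alignment (Bandeira et al., 2020), and we borrow that idea. Theorem 3 has three practical consequences.

First, the spread of the sub-posterior means ($k=2$) is exposed by a number of particles that does not grow with $m$. Each further power sum costs a factor $m/C$. For example, $(-3,1,2)$ and $(3,-1,-2)$ have $k=3$, and are distinguished by order $m/C$ particles.

Second, complete recovery is expensive. If the $a_c$ are distinct, a small change in the constant term of $\prod_c(x-a_c)$ gives real roots $\tilde a$ with $k=C$. Ruling out this alternative takes order $(m/C)^{C-2}$ particles, and that order suffices against any fixed alternative with the same sum.

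Third, withholding $\rho_0$ gains exactly one factor $m/C$. The modified initialisation of Dai et al. (2021, Section 3.6.1) avoids computing $\rho_0$. It leaves $\mathbb F$ unchanged, however, so it does not remove the disclosure through the mean path in part (b).

## 4. Conclusions

Securely computing the sums in Bayesian Fusion does not by itself hide the sub-posteriors. In the settings of Theorems 1 and 2, the first step of the algorithm identifies all of them. Theorem 3 shows that some protection remains when the number of particles is limited, and measures it. Dai et al. (2021) make no formal claim of confidentiality, and our results do not apply to a protocol that keeps the totals themselves encrypted. They indicate why such a protocol is needed.

We have not settled the nonparametric problem for Gaussian or heavier tails, or for $d\ge2$ when only the trace is seen. It is natural to ask whether Gaussian factors and product structure are the only obstructions. The lower bounds on particle numbers in Section 3 concern $S$ and the mean path only. The estimated path weights of later iterations may disclose more if they are revealed.

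## Appendix A. Proof of Proposition 1

Completing the square in (5) gives
$$u_c\big(y/t,-1/(2t)\big)=(2\pi t)^{d/2}e^{\|y\|^2/(2t)}(f_c*\mathcal N_t)(y).$$
The moment generating function $\prod_cu_c$ on the open set $\{\lambda<0\}$ determines the law of $S$. This proves the first claim.

For positive, twice continuously differentiable $f_c$, Taylor's theorem gives
$$(f_c*\mathcal N_t)(y)=f_c(y)\{1+t\phi_c(y)+o(t)\}\qquad(t\to0).$$
The part of the integral away from $y$ is exponentially small, because $f_c$ is integrable. Hence $\prod_cf_c$ and $\sum_c\phi_c$ are determined. So is
$$\sum_c\|\nabla\log f_c\|^2=2\sum_c\phi_c-\Delta\log\prod_cf_c.\qquad∎$$

## Appendix B. Proofs of Theorem 1 and Corollary 1

Let $d=1$. If $\int e^{\lambda x^2}\mu(\mathrm dx)<\infty$ for all real $\lambda$, the transform $u$ of $\mu$ is entire on $\mathbb C^2$. For real $\theta$ and $\lambda$, the *tilted law* is $e^{\theta x+\lambda x^2}\mu(\mathrm dx)/u(\theta,\lambda)$.

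The first lemma uses the trace formula for volumes, familiar from dissipative dynamical systems (Temam, 1997).

**Lemma B.1.** *Let $\mu\ne\tilde\mu$ be probability laws with entire transforms $u,\tilde u$. Suppose both transforms vanish at $(\alpha(\lambda)+\mathrm i\beta(\lambda),\lambda)$ for all $\lambda\ge\lambda_0$, where $\alpha$ and $\beta>0$ are real and continuously differentiable. Then, for some constant $K$,*
$$\log\{\beta\,u(\alpha,\lambda)\,\tilde u(\alpha,\lambda)\}\ \ge\ \int_{\lambda_0}^{\lambda}\Big(\frac{5\pi^2}{4\beta^2}-\frac{\alpha'^2}{2}\Big)-K.$$

*Proof.* For $|\omega|\le\beta$, put
$$\psi_1(\omega,\lambda)=u(\alpha+\mathrm i\omega,\lambda),\qquad\psi_2(\omega,\lambda)=\tilde u(\alpha+\mathrm i\omega,\lambda).$$
Both vanish at $\omega=\beta$, and by conjugation at $\omega=-\beta$. Since $\partial_\lambda u=\partial_\theta^2u$, and likewise for $\tilde u$,
$$\partial_\lambda\psi_j=(D^2-\alpha'^2/4)\psi_j,\qquad D=-\mathrm i\partial_\omega+\alpha'/2.$$

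Define $2\times2$ matrices by
$$G_{jl}=\int_{-\beta}^\beta\psi_j\overline{\psi_l}\,\mathrm d\omega,\qquad E_{jl}=\int_{-\beta}^\beta D\psi_j\,\overline{D\psi_l}\,\mathrm d\omega.$$
The matrix $G$ is positive definite. Otherwise the entire functions $u(\cdot,\lambda)$ and $\tilde u(\cdot,\lambda)$ would be proportional, which forces $\mu=\tilde\mu$.

Differentiate $G$ and integrate by parts. All boundary terms vanish, so $G'=2E-\alpha'^2G/2$. Therefore
$$\tfrac12(\log\det G)'=\operatorname{tr}(G^{-1}E)-\alpha'^2/2.$$
The trace equals $\|De_1\|^2+\|De_2\|^2$ for an orthonormal basis $e_1,e_2$ of the span of $\psi_1,\psi_2$ in $L^2(-\beta,\beta)$. Multiplication by $e^{\mathrm i\alpha'\omega/2}$ is unitary and turns $D$ into $-\mathrm i\partial_\omega$.

By the minimum principle of Fan (1949), the total energy of two orthonormal functions vanishing at $\pm\beta$ is at least the sum of the two lowest Dirichlet eigenvalues. Hence
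$$\operatorname{tr}(G^{-1}E)\ge(1+4)\frac{\pi^2}{4\beta^2}.$$

Finally, $|\psi_1|\le u(\alpha,\lambda)$ and $|\psi_2|\le\tilde u(\alpha,\lambda)$, so
$$(\det G)^{1/2}\le(G_{11}G_{22})^{1/2}\le2\beta\,u(\alpha,\lambda)\,\tilde u(\alpha,\lambda).$$
Integrating in $\lambda$ proves the lemma. ∎

We next construct a curve of zeros. Let $X\sim\mu$, and define a scale $s$ and a function $h$ in two cases.

- *Case 1.* The smallest closed interval containing the support of $\mu$ is $[-s,s]$, with $s>0$ constant. Put $h(z)=z^2$ on the support of $X/s$, and $h=-\infty$ elsewhere.
- *Case 2.* The law $\mu$ has the tail in Condition 2. Put $s=\{2\lambda/(\gamma p)\}^{1/(p-2)}$ and $h(z)=z^2-(2/p)|z|^p$.

Write $M=\lambda s^2$ and $H(\eta)=\max_z\{h(z)+\eta z\}$. In both cases $H$ is continuous, $h$ is maximal exactly at $\pm1$, and
$$H(0)>0,\qquad\int_0^\lambda s^2=H(0)M.\tag{8}$$

We use the following form of Laplace's principle.

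**(L)** *If $\lambda\to\infty$ and $\theta/(\lambda s)\to\eta$, then $M^{-1}\log u(\theta,\lambda)\to H(\eta)$. The tilted law of $X/s$ concentrates on the maximisers of $h(z)+\eta z$, and each of its exponential moments stays bounded.*

To see this, note that the tilt at $x=sz$ is $\exp\{M(z^2+(\eta+o(1))z)\}$. In Case 1 this gives (L) directly, because every neighbourhood of a support point has positive mass.

In Case 2, fix a small $\delta>0$. For $|x|$ above some constant $R$, the density of $X/s$ lies between the two functions $s\exp\{-M(2/p\pm\delta)|z|^p\}$. Also $\log s=o(M)$. The region $|x|\le R$ contributes at most $e^{o(M)}$ to $u$, which is negligible because $H(\eta)>0$. Letting $\delta\to0$ gives (L).

**Lemma B.2.** *In either case, for all large $\lambda$ there is a real-analytic curve $\theta(\lambda)=\alpha+\mathrm i\beta$ such that*
$$u(\theta(\lambda),\lambda)=0,\qquad s\beta\to\pi/2,\qquad\alpha'=o(s),\qquad\alpha=o(\lambda s).$$

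*Proof.* The tilted mass of $(0,\infty)$ increases strictly from $0$ to $1$ as $\theta$ runs over $\mathbb R$. Let $\theta_0(\lambda)$ be the point where it equals $1/2$. This depends continuously on $\lambda$.

For $\eta\ne0$, every maximiser of $h(z)+\eta z$ has the sign of $\eta$. So (L) gives $\theta_0=o(\lambda s)$. By (L) again, the law of $X/s$ tilted at $(\theta_0,\lambda)$ converges to $\frac12(\delta_{-1}+\delta_1)$, and
$$F_\lambda(\zeta):=\frac{u(\theta_0+\zeta/s,\lambda)}{u(\theta_0,\lambda)}\longrightarrow\cosh\zeta$$
locally uniformly on $\mathbb C$.

By Hurwitz's theorem, for large $\lambda$ the function $F_\lambda$ has exactly one zero $\zeta_\lambda$ in the disc $|\zeta-\mathrm i\pi/2|<1$. This zero is simple, is continuous in $\lambda$, and tends to $\mathrm i\pi/2$. Put $\theta=\theta_0+\zeta_\lambda/s$. By the implicit function theorem $\theta$ is real-analytic, and
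$$\theta'=-\frac{\partial_\lambda u}{\partial_\theta u}=-s\,\frac{F_\lambda''(\zeta_\lambda)}{F_\lambda'(\zeta_\lambda)}=o(s).$$
The last step uses $\cosh(\mathrm i\pi/2)=0$ and $\sinh(\mathrm i\pi/2)=\mathrm i$. Since $s$ is non-decreasing, integration gives $\alpha=o(\lambda s)$. ∎

Together with (8), the two lemmas show the following. If $\tilde\mu\ne\mu$ has an entire transform vanishing along this curve, then
$$\log u(\alpha,\lambda)+\log\tilde u(\alpha,\lambda)\ge(5-o(1))H(0)M.$$
By (L), the first term is $(1+o(1))H(0)M$. Hence
$$\log\tilde u(\alpha,\lambda)\ \ge\ (4-o(1))H(0)M.\tag{9}$$

*Proof (Theorem 1).* In the second family, each $\tilde X_c^2$ is bounded by a variable with the law of $S_2$. So all the transforms are entire, and $\prod_cu_c=\prod_c\tilde u_c$ on $\mathbb C^2$. It suffices to find one law common to both families. We can then cancel its transform and use induction on $C$.

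*Under Condition 1.* All $2C$ laws have bounded support. Choose one, $\mu$, whose support has the greatest diameter. Translate all the laws by the same amount, which preserves equivalence, so that $\mu$ is in Case 1.

The product of the transforms of the other family vanishes along the curve of Lemma B.2. The curve is analytic, so one factor $\tilde u$ vanishes along all of it. Let $\tilde s$ be the maximum of $|x|$ on the support of the corresponding law $\tilde\mu$.

Since $\alpha=o(\lambda)$, the law $\tilde\mu$ tilted at $(\alpha,\lambda)$ concentrates on its support points of modulus $\tilde s$. Suppose there were only one such point. As $\beta$ is bounded, we would have
$$|\tilde u(\alpha+\mathrm i\beta,\lambda)|/\tilde u(\alpha,\lambda)\to1,$$
which is false. So both $\pm\tilde s$ lie in the support, and $\tilde s\le s$ by the choice of $\mu$. It follows that $\log\tilde u(\alpha,\lambda)\le(1+o(1))M$. Here $H(0)=1$, so (9) fails and $\tilde\mu=\mu$.

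*Under Condition 2.* Take $\mu=\mu_1$. As before, some factor $\tilde u$ of the second family vanishes along its curve. We must bound the growth of $\tilde u$.

Fix $\eta\ne0$. The function $h(z)+\eta z$ has a unique maximiser $z_\eta$, because $2z-2z^{p-1}+|\eta|$ has only one positive root. Tilt every law at $(\eta\lambda s,\lambda)$. This amounts to tilting the law of $S$, so the families remain equivalent. The quantity
$$\sum_c(X_c-sz_\eta)^2=S_2-2sz_\eta S_1+Cs^2z_\eta^2$$
has expectation $o(s^2)$ for the first family, by (L). It is a function of $S$, so the same holds for the second family. Thus each of the $2C$ tilted laws has mean $sz_\eta+o(s)$ and second moment $s^2z_\eta^2+o(s^2)$.

The total derivative in $\lambda$ of $\log\tilde u(\eta\lambda s,\lambda)$ is the tilted expectation of $\tilde X^2+(\eta\lambda s)'\tilde X$, where $(\eta\lambda s)'=O(s)$. It therefore differs by $o(s^2)$ from the corresponding derivative for $u$. Integrating, and using (8) and (L), gives
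$$\log\tilde u(\eta\lambda s,\lambda)=(H(\eta)+o(1))M.$$

Apply this with $\pm\eta$. Since $\log\tilde u$ is convex in real $\theta$ and $\alpha=o(\lambda s)$,
$$\log\tilde u(\alpha,\lambda)\le(H(|\eta|)+o(1))M.$$
For small $\eta$ we have $H(|\eta|)<4H(0)$. So (9) fails, and $\tilde\mu=\mu$. ∎

*Proof (Corollary 1).* For each unit vector $\xi$, the given law determines that of $(\sum_c\xi\cdot X_c,\sum_c(\xi\cdot X_c)^2)$. Under Condition 1 the projections are non-degenerate for almost every $\xi$. Under Condition 2, integrating out the other coordinates preserves the tail, with the same $\gamma$ and $p$.

So for almost every $\xi$, Theorem 1 matches the projections of the two families by a permutation. Some one permutation works for a set of directions of positive measure. The matched moment generating functions are entire and agree on a subset of $\mathbb R^d$ of positive measure. Hence they are equal. ∎

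## Appendix C. Proof of Theorem 2

Put $r_c=\sum_{j\in I_c}(y_j-\frac12)z_j$. Then
$$f_c(x)\propto\frac{\pi_0(x)\,e^{r_c\cdot x}}{\prod_{j\in I_c}\cosh(z_j\cdot x/2)},$$
and
$$b_c:=\nabla\log f_c=\nabla\log\pi_0+r_c-\frac12\sum_{j\in I_c}z_j\tanh\frac{z_j\cdot x}2.$$
These functions are meromorphic on $\mathbb C^d$. Record $j$ contributes poles on the set $P_j=\{x:z_j\cdot x\in\mathrm i\pi(2\mathbb Z+1)\}$. By Proposition 1 and analytic continuation, the two families have the same $\prod_cf_c$ and the same $\sum_cb_c\cdot b_c$ on $\mathbb C^d$, where the dot product is bilinear.

*The covariates agree.* Compare the polar hyperplanes of $\prod_cf_c$, with multiplicity. Every covariate of the second family must be parallel to some $z_j$. If those parallel to $z_j$ are $w_1z_j,\dots,w_nz_j$, then $\prod_l\cosh(w_lt)$ has the same zeros as $\cosh t$.

The zero nearest the origin gives $\max_l|w_l|=1$. After that factor is cancelled no zeros remain, so $n=1$. The covariates therefore agree up to sign.

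*The partitions agree.* Fix $j\ne l$. We first find a point of $P_j\cap P_l$ lying in no other $P_r$. For odd integers $n,n'$, consider the affine space
$$z_j\cdot x=\mathrm i\pi n,\qquad z_l\cdot x=\mathrm i\pi n'.$$

Suppose another covariate has the form $z_r=vz_j+v'z_l$. Then $v,v'$ are not both rational, so the integer pairs with $vn+v'n'\in\mathbb Z$ lie on one line through the origin. Choose an odd pair off these finitely many lines. For $z_r$ outside the span of $z_j,z_l$, the function $z_r\cdot x$ is non-constant on the affine space. A generic point $x^*$ of that space is then as required.

Near $x^*$, take $\omega_j=z_j\cdot(x-x^*)$ and $\omega_l=z_l\cdot(x-x^*)$ as two of the coordinates. The only singular terms in the $b_c$ are $-z_j/\omega_j$ and $-z_l/\omega_l$. The Laurent coefficient of $\omega_j^{-1}\omega_l^{-1}$ in $\sum_cb_c\cdot b_c$ is thus $2z_j\cdot z_l\ne0$ if the two records share a core, and zero otherwise. So the partitions agree, and we relabel the cores to match.

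*The sub-posteriors agree.* Now $b_c-\tilde b_c=r_c-\tilde r_c$, and so
$$\sum_c(r_c-\tilde r_c)\cdot(b_c+\tilde b_c)=0.$$
The residue at a generic point of $P_j$ gives $(r_c-\tilde r_c)\cdot z_j=0$ for each $j\in I_c$. Since $r_c-\tilde r_c$ lies in the span of these vectors, it is zero. ∎

## Appendix D. Proof of Theorem 3

A tilde marks quantities computed under $\tilde a$. We write $O(\varepsilon^\infty)$ for a term smaller than every power of $\varepsilon$. For a smooth function $g$ and fixed $\theta$, Taylor's theorem gives
$$\sum_c\big\{g(\varepsilon(a_c+\theta))-g(\varepsilon(\tilde a_c+\theta))\big\}=\varepsilon^k\delta_k\frac{g^{(k)}(0)}{k!}+O(\varepsilon^{k+1}).\tag{10}$$
By convexity, there is also a constant $c_0>0$ such that
$$\varepsilon^{-2}B(\varepsilon z)\ge c_0\min(z^2,|z|/\varepsilon).\tag{11}$$

### D.1. The initial step

Put $Z_c=X_c/\varepsilon$, and rescale $S$ to $(\sum Z_c,\sum Z_c^2)$. For fixed $\lambda\ge0$, let
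$$J_\lambda(t)=\int\exp\{\varepsilon^{-2}(tx-B(x)-\lambda x^2)\}\,\mathrm dx.$$
Then
$$\mathbb E\,e^{\theta S_1-\lambda S_2}=\prod_c\frac{J_\lambda(\varepsilon(a_c+\theta))}{J_0(\varepsilon a_c)}.$$

Let $B_\lambda^*$ be the Legendre transform of $B(x)+\lambda x^2$. Laplace's expansion gives, uniformly for $t$ near zero,
$$\log J_\lambda(t)=\log\varepsilon+\varepsilon^{-2}B_\lambda^*(t)+\sum_{j=0}^{k-1}\varepsilon^{2j}D_{j,\lambda}(t)+O(\varepsilon^{2k}),$$
with smooth coefficients $D_{j,\lambda}$. Let $q(\lambda)$ be the $k$th Taylor coefficient of $B_\lambda^*$ at zero. By (10),
$$\log\frac{\mathbb E\,e^{\theta S_1-\lambda S_2}}{\tilde{\mathbb E}\,e^{\theta S_1-\lambda S_2}}=\varepsilon^{k-2}\delta_k\{q(\lambda)-q(0)\}+O(\varepsilon^{k-1}).\tag{12}$$

*Lower bound in (a).* Put $v=(1+2\lambda)^{-1}$. The derivative $x(t)$ of $B_\lambda^*$ solves
$$x=v\,(t-\kappa x^2/2-\cdots).$$
By induction, its coefficient of $t^j$ is a polynomial in $v$ of degree $2j-1$. The leading coefficient is a positive multiple of $(-\kappa)^{j-1}$, because only the quadratic term contributes to that degree.

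Hence $q$ is not constant, and we may choose $\lambda>0$ with $q(\lambda)\ne q(0)$. The two expectations of $e^{-\lambda S_2}\in[0,1]$ have positive limits. By (12), their difference has exact order $\varepsilon^{k-2}$. This bounds the total variation distance, and hence $\mathsf H$, from below.

*Upper bounds.* We treat two statistics together: $V=S$ with $r=k-2$, and $V=S_1$ with $r=k-1$. We show that $\mathsf H=O(\varepsilon^r)$. The case $r=0$ is trivial.

Otherwise, $V$ has the same law $\nu$ under the two Gaussian reference measures $\bigotimes_c\mathcal N(a_c,1)$ and $\bigotimes_c\mathcal N(\tilde a_c,1)$. Let $\ell$ be the density of $(Z_c)_c$ with respect to its reference measure. Let $\ell^\circ$ equal $\ell$ on $\{\max_c|z_c|\le\varepsilon^{-1/4}\}$, and equal $1$ elsewhere.

By (11), the complement of this set has mass $O(\varepsilon^\infty)$ under both the true and reference laws. This remains so after weighting by $e^{\theta S_1}$. On the set itself, expand $\varepsilon^{-2}B(\varepsilon z)-z^2/2$ in powers of $\varepsilon$. For small $\varepsilon$ this gives
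$$\ell^\circ\ge\tfrac12,\qquad\|\ell-\ell^\circ\|_1=O(\varepsilon^\infty),\qquad\Big\|\ell^\circ-\sum_{j<r}\varepsilon^j\ell_j\Big\|_2=O(\varepsilon^r),$$
where the $\ell_j$ are polynomials that do not depend on $\varepsilon$.

Let $g^\circ$ and $g_j$ be the conditional expectations of $\ell^\circ$ and $\ell_j$ given $V$, under the reference measure. By (12), taking $\lambda=0$ when $V=S_1$, the two Laplace transforms of $V$ differ by $O(\varepsilon^r)$. Comparing coefficients shows that $(g_j-\tilde g_j)\nu$ has zero Laplace transform for each $j<r$. So $g_j=\tilde g_j$ for these $j$, and
$$\|g^\circ-\tilde g^\circ\|_{L^2(\nu)}=O(\varepsilon^r).$$
Both functions are at least $1/2$, so their square roots satisfy the same bound. The true densities of $V$ differ from them by $O(\varepsilon^\infty)$ in $L^1(\nu)$. Therefore $\mathsf H=O(\varepsilon^r)$.

This proves (a). The drifts in (3) sum to zero, so under $\mathbb P$ the mean path is $\bar x_0$ plus an independent Brownian motion of variance $1/C$ per unit time. The bound for $S_1$ thus proves the first claim of (b).

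### D.2. The mean path under the fusion measure

Under $\mathbb P$, given the initial draws, $y\sim\mathcal N(\bar x_0,T/C)$. Given also $y$, the paths are independent Brownian bridges (Dai et al., 2021, Theorem 2 and its proof).

The product of $\rho_0$ and this Gaussian density is proportional to $\prod_c\mathcal N_T(x_0^{(c)}-y)$. So, read backwards from $y$, each path under $\mathbb F$ is a Brownian motion weighted by $f_c(x_0^{(c)})\exp\{-\int\phi_c\}$. By the formulae of Itô and Girsanov, this weighted measure is $f_c(y)$ times the law of the diffusion with drift $(\log f_c)'$, which is Lipschitz here.

Thus $y\sim f$, and given $y$ the processes $Y_s^c=X^{(c)}_{T-\varepsilon^2s}$ are independent, with
$$\mathrm dY_s^c=\{\varepsilon a_c-B'(Y_s^c)\}\,\mathrm ds+\varepsilon\,\mathrm dW_s^c,\qquad Y_0^c=y,\qquad0\le s\le\tau.$$
The law of $y$ is the same for both allocations, and $\mathbb Ey^2=O(\varepsilon^2)$ by (11). We condition on $y$. The constants below are uniform in $y$ and in small $\varepsilon$.

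Let $\chi_t$ solve $\chi_t'=t-B'(\chi_t)$ with $\chi_t(0)=y$. By Gronwall's inequality, every $t$-derivative of positive order of $\chi_t$ and $\chi_t'$ is bounded on $[0,\tau]$. Write
$$Y^c=\chi_{\varepsilon a_c}+\varepsilon U^c.$$
We compare the fluctuations and the deterministic parts in turn.

*The fluctuations.* The process $U^c$ has law $Q_{\varepsilon a_c}$, where $Q_t$ is the law of the unit-volatility diffusion started at zero with drift
$$b_t(s,u)=-u\int_0^1B''(\chi_t(s)+w\varepsilon u)\,\mathrm dw.$$
This drift is uniformly Lipschitz in $u$, and $|\partial_t^jb_t|\le K_j|u|$ for every $j\ge0$. Under $Q_0$, the variable $\sup_s|U_s|$ has uniformly Gaussian tails.

By Girsanov's theorem,
$$L_t:=\frac{\mathrm dQ_t}{\mathrm dQ_0}=\exp\Big\{\int(b_t-b_0)\,\mathrm dW-\frac12\int(b_t-b_0)^2\,\mathrm ds\Big\}.$$
For each real $n$, the Cauchy–Schwarz inequality gives
$$(\mathbb EL_t^n)^2\le\mathbb E\exp\{K_n t^2\sup_sU_s^2\},$$
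which is bounded for $t$ near zero. The $t$-derivatives of $\log L_t$ are stochastic and ordinary integrals whose integrands are $O(|U|+U^2)$. They therefore have bounded moments of every order.

Under $Q_0^{\otimes C}$, define
$$\mathcal L(t_1,\dots,t_C)=\mathbb E\Big[\prod_cL_{t_c}(U^c)\ \Big|\ \sum_cU^c\Big].$$
This is the likelihood ratio of the path $\sum_cU^c$. By the preceding bounds and Hölder's inequality, it is $k$ times continuously differentiable near zero as a map into $L^4$, with bounded derivatives. By Jensen's inequality, $\|1/\mathcal L\|_2$ is bounded.

The map $\mathcal L$ is symmetric. Its Taylor polynomial of degree $k-1$ is therefore a function of the first $k-1$ power sums of its arguments. Hence
$$\|\mathcal L(\varepsilon a)-\mathcal L(\varepsilon\tilde a)\|_4=O(\varepsilon^k).\tag{13}$$
The squared Hellinger distance between the two laws of $\sum_cU^c$ is then at most
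$$\mathbb E\big[\{\mathcal L(\varepsilon a)-\mathcal L(\varepsilon\tilde a)\}^2/\mathcal L(\varepsilon a)\big]=O(\varepsilon^{2k}).$$

*The deterministic parts.* The deterministic parts of $\varepsilon^{-1}\sum_cY^c$ differ by
$$R=\varepsilon^{-1}\sum_c(\chi_{\varepsilon a_c}-\chi_{\varepsilon\tilde a_c}).$$
We have $R(0)=0$, and (10) gives $|R|+|R'|=O(\varepsilon^{k-1})$. Adding $R$ to $U^1$ changes its drift by $O(\varepsilon^{k-1})$ uniformly, since $b_t$ is Lipschitz. The resulting relative entropy is $O(\varepsilon^{2k-2})$, and it bounds the squared Hellinger distance.

Hellinger distance cannot increase on taking sums. The triangle inequality and integration over $y$ now give $\mathsf H=O(\varepsilon^{k-1})$ for the mean path.

*Lower bound.* Let $\xi_j(s)$ be the $j$th Taylor coefficient in $t$ of $\chi_t(s)$ when $y=0$. For general $y$, that coefficient differs from $\xi_j(s)$ by $O(|y|)$.

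The statistic $V=\varepsilon^{-1}\sum_cY_s^c$ has bounded second moment under both allocations, because $|\chi_t|\le K(|t|+|y|)$. By (10) and (13),
$$\mathbb EV-\tilde{\mathbb E}V=\varepsilon^{k-1}\delta_k\,\xi_k(s)+O(\varepsilon^k).$$
The Cauchy–Schwarz inequality gives
$$|\mathbb EV-\tilde{\mathbb E}V|\le\mathsf H\,(2\mathbb EV^2+2\tilde{\mathbb E}V^2)^{1/2}.$$
It remains to show that $\xi_k$ does not vanish identically on $[0,\tau]$.

We have $\xi_1=1-e^{-s}$. For $j\ge2$, the function $\xi_j'+\xi_j$ is the coefficient of $t^j$ in $\chi_t-B'(\chi_t)$, which is a polynomial in $\xi_1,\dots,\xi_{j-1}$. By induction,
$$\xi_j(s)=\gamma_j+A_j(s)e^{-s}+(\text{terms }s^ne^{-ls}\text{ with }l\ge2),$$
where $\gamma_j$ is a constant and $A_j$ is a polynomial. Here $\gamma_1=1$ and $A_1=-1$.

Comparing the terms in $e^{-s}$ gives
$$A_j'=-\kappa A_{j-1}+(\text{a linear combination of }A_1,\dots,A_{j-2}).$$
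Since $\kappa\ne0$, the degree of $A_j$ is exactly $j-1$. So $\xi_k$ is a non-zero analytic function, which completes the proof. ∎

## References

Bandeira, A., J. Niles-Weed, and P. Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning 2*, 25–75.

Bonawitz, K., et al. (2017). Practical secure aggregation for privacy-preserving machine learning. In *Proceedings of the ACM Conference on Computer and Communications Security*, pp. 1175–1191.

Chan, R., M. Pollock, A. Johansen, and G. Roberts (2023). Divide-and-Conquer Fusion. *Journal of Machine Learning Research 24*. arXiv:2110.07265.

Dai, H., M. Pollock, and G. Roberts (2019). Monte Carlo Fusion. *Journal of Applied Probability 56*, 174–191.

Dai, H., M. Pollock, and G. Roberts (2021). Bayesian Fusion: Scalable unification of distributed statistical analyses. arXiv:2102.02123.

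Elkordy, A., J. Zhang, Y. Ezzeldin, K. Psounis, and S. Avestimehr (2023). How much privacy does federated learning with secure aggregation guarantee? *Proceedings on Privacy Enhancing Technologies 2023*(1).

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences 35*, 652–655.

Gallian, J. and D. Rusin (1979). Cyclotomic polynomials and nonstandard dice. *Discrete Mathematics 27*, 245–259.

Kagan, A., Yu. Linnik, and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Linnik, Yu. and I. Ostrovskii (1977). *Decomposition of Random Variables and Vectors*. American Mathematical Society.

Pagani, F., A. Johansen, and G. Roberts (2026). Approximate Bayesian Fusion. arXiv:2610.41067.

Székely, G. and C. R. Rao (2000). Identifiability of distributions of independent random variables by linear combinations and moments. *Sankhyā, Series A 62*, 193–202.

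Temam, R. (1997). *Infinite-Dimensional Dynamical Systems in Mechanics and Physics* (2nd ed.). Springer.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics 48*, 1981–2007.
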